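# The Exact Complexity of Causal Effect Identification with Context-specific Independence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independence (CSI) relations can make a causal effect identifiable when the causal graph alone does not. For binary variables, Tikka, Hyttinen and Karvanen showed that deciding non-identifiability from such relations is NP-hard. We determine the exact complexity of their problem. It is complete for succ-∃ℝ, that is, nondeterministic exponential time over the reals, even with a single latent variable. For graphs of bounded in-degree it is complete for ∃ℝ^Σ, the existential theory of the reals with summation, already at in-degree two. Both thresholds are optimal. Measured against the size of the joint probability table, the problem is ∃ℝ-complete. We also show that some non-identifiable effects have no counterexample with rational probabilities.

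## 1 Introduction

A dependence between two variables may vanish when a third variable takes a particular value. This is known as context-specific independence (CSI) [5]. For example, a physician's unrecorded impression of a patient may influence the treatment in most hospitals, but not in those that follow a fixed protocol. Such knowledge is qualitative, yet it can remove confounding that a causal graph alone would leave unresolved.

Without CSIs, identifiability of a causal effect is decided in polynomial time [10, 16]. Tikka et al. [18] posed the problem for labeled directed acyclic graphs (LDAGs) [15] over binary variables. They proved that non-identifiability is NP-hard and gave a sound calculus. Mokhtarian et al. [13] obtained a complete algorithm for contexts that consist of observed root variables. Further identification methods appear in [6, 7, 17]. To our knowledge, NP-hardness has remained the best published lower bound, and the problem has not been shown complete for any class.

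Complexity classes over the reals have been used for causal satisfiability [3, 4, 20] and for identification in linear models [8]. The hard instances there contain arithmetic formulas or numerical data. An instance of our problem contains neither. Its labels only equate rows within a probability table, and all probabilities are unknown and strictly positive. Any arithmetic must therefore be forced by the requirement that two models agree on the observations and disagree on the effect.

We classify the problem in three settings (Sec. 3). Our first reduction encodes exponentially many polynomial equations in the likelihood ratios of one binary confounder (Sec. 4). The second encodes exponential sums in networks of in-degree two (Sec. 5). We then draw consequences for algorithms and counterexamples (Sec. 6) and discuss the scope of the results (Sec. 7).

## 2 Preliminaries: Labeled Graphs and Real Complexity Classes

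All variables $\mathbf V$ are binary, and $\mathbf W\subseteq\mathbf V$ are observed. A *row* of a node $V$ in a DAG is an assignment to its parents $pa(V)$. In an LDAG, each edge $A\to V$ has a label, which is a possibly empty set of assignments to $pa(V)\setminus\{A\}$. Each such assignment *links* the two rows that extend it. As in [18], labels are written as lists of patterns over $\{0,1,*\}$.

The connected components of the links are the *classes* of $V$. A *model* gives each class a number in $(0,1)$, which is $P(V=1\mid pa(V))$ on all rows of that class. These are the positive distributions that satisfy the labels. Interventions are defined by the truncated factorization.

An LDAG is *maximal* if any two rows that lie in one class and differ in one coordinate are linked. It is *regular* if no label contains all assignments [15].

The class ∃ℝ consists of the problems that reduce in polynomial time to the truth of existential sentences over $(\mathbb R,0,1,+,\cdot,<,\le,=)$. Allowing the operator $\sum_{y=0}^1$ in terms gives ∃ℝ^Σ [3]. Allowing exponentially long sentences described by Boolean circuits gives succ-∃ℝ [20]. It is known [3] that

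$$\mathrm{NP}\subseteq\exists\mathbb R\subseteq\exists\mathbb R^\Sigma\subseteq\mathrm{PSPACE}\subseteq\mathrm{NEXP}\subseteq\text{succ-}\exists\mathbb R\subseteq\mathrm{EXPSPACE}.$$

A *basic system* is a set of equations of the forms $x_u=1$, $x_u+x_v=x_w$ and $x_ux_v=x_w$. It is *succinct* if it is given by circuits that compute each equation from its binary index. We use two known facts.

**Fact 1.** Real solvability is ∃ℝ-hard for explicitly listed basic systems [1]. It is succ-∃ℝ-hard for succinct ones [20, Theorem 5.3 and the first reduction for Lemma 6.4].

**Fact 2.** The classes ∃ℝ and succ-∃ℝ equal nondeterministic polynomial and exponential time, respectively, on a real RAM that can guess real numbers [9], [3, Lemma 2]. They are distinct [3, Corollary 5].

## 3 The Identifiability Problem and Its Complexity

We study the decision version of the problem in [18].

**Input:** An LDAG over $\mathbf V$, the observed set $\mathbf W$, and a query $P(\mathbf Y\mid do(\mathbf X),\mathbf Z)$ with disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf W$.

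**Task:** Decide whether there is a *counterexample*, that is, two models with the same $P(\mathbf W)$ that disagree on some value of the query.

The query is non-identifiable exactly when a counterexample exists. All proofs are in the supplementary material that follows the references.

**Theorem 1.** *Deciding non-identifiability is succ-∃ℝ-complete. Hardness holds for regular maximal LDAGs with exactly one latent variable, which is a root with three children, and a query $P(Y\mid do(X))$ on two single variables.*

The graphs behind Theorem 1 have nodes with many parents. Bounding the in-degree brings the problem into PSPACE, where it can again be located exactly.

**Theorem 2.** *For every fixed $d\ge2$, deciding non-identifiability in LDAGs of in-degree at most $d$ is ∃ℝ^Σ-complete. Hardness holds for regular maximal LDAGs and a query $P(Y\mid do(X))$ on two single variables.*

Neither threshold can be lowered. Without latent variables, the truncated factorization identifies every query. At in-degree one, deleting the edges into $\mathbf X$ leaves trees that are independent under the intervention. Each tree has its observational distribution, conditioned on its root if the root is intervened on. So every query is again identifiable.

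One may also be willing to enumerate all joint assignments. The next theorem describes the difficulty that remains.

**Theorem 3.** *If inputs are padded to length at least $2^{|\mathbf V|}$, deciding non-identifiability is ∃ℝ-complete. Hardness holds under the restrictions of Theorem 1.*

## 4 A Reduction with One Latent Variable

Theorems 1 and 3 use a path $X\to Z\to Y$ whose three nodes share a latent parent $U$. The table of $X$ stores the unknowns of a polynomial system. The table of $Z$ tests the equations. The table of $Y$ ensures that the two models of a counterexample store the same values.

### 4.1 Arithmetic with Likelihood Ratios

For $q\in(0,1)$ and $d_i\in(0,1)$, $i\in\{0,1\}^n$, put

$$\rho(i,1)=\lambda_i=\frac{d_i}{q},\qquad \rho(i,0)=\mu_i=\frac{1-d_i}{1-q}.$$

A *ratio system* is a set of equations

$$\rho(i_1,x_1)\,\rho(i_2,x_2)=\rho(i_3,x_3)\,\rho(i_4,x_4)\tag{1}$$

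in the unknowns $q,d_i$. A solution is *proper* if $d_0\ne q$, where $0$ is the all-zero index.

**Lemma 1.** *A listed (succinct) basic system can be converted in polynomial time into a listed (succinct) ratio system with the following property. For every subfield $\mathbb F\subseteq\mathbb R$, the first has a solution in $\mathbb F$ if and only if the second has a proper solution in $\mathbb F$.*

Addition comes from the identity $q\lambda_i+(1-q)\mu_i=1$. A number $x$ is stored as the ratio $1+\varepsilon x$. Scaling a solution into a small range is a familiar device in ∃ℝ-hardness proofs [1, 12].

### 4.2 Testing Equations with Labels

For each equation $e$ of the form (1), choose private indices $j_e,j'_e$ and $k_e\ne0$ in $\{0,1\}^n$, enlarging $n$ if needed. Let $\mathcal T$ consist of the quadruples

$$(i_1,x_1,j_e,0),\quad(i_3,x_3,j_e,k_e),\quad(i_4,x_4,j'_e,0),\quad(i_2,x_2,j'_e,k_e)$$

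for all $e$. For $r>0$, consider the linear system

$$\alpha_j+r\rho(i,x)\beta_k=0\qquad\text{for all }(i,x,j,k)\in\mathcal T.\tag{2}$$

Write $\rho_1,\dots,\rho_4$ for the factors in (1). Eliminating $\alpha_{j_e}$ and $\alpha_{j'_e}$ leaves $\rho_1\beta_0=\rho_3\beta_{k_e}$ and $\rho_4\beta_0=\rho_2\beta_{k_e}$. Hence (2) has a solution with $\beta_0\neq0$ if and only if all equations (1) hold. Such a solution can then be taken in the field generated by $r$, $q$ and the $d_i$.

The next lemma realizes (2) in one probability table. The labels must be short and maximal, and auxiliary rows must not create additional equations.

**Lemma 2.** *Given a listed or succinct ratio system, one can compute in polynomial time:*

- *a set $\mathbf C$ of variables that includes an $n$-bit register $I$;*
- *an assignment $c^*$ to $\mathbf C$ with $I(c^*)=0$;*
- *regular maximal labels for a node $Z$ with parents $\mathbf C,M,X,U$, such that the rows with $M=1$ form one class.*

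*Write $[c,x,u]$ for the rows with $M=0$. There are classes $\mathcal A_j,\mathcal B_k$ of such rows with the following properties.*

*(a) Both $[c^*,0,1]$ and $[c^*,1,1]$ lie in $\mathcal B_0$.*

*(b) For each $(i,x,j,k)\in\mathcal T$, some $c$ satisfies $I(c)=i$, $[c,x,0]\in\mathcal A_j$ and $[c,x,1]\in\mathcal B_k$.*

*(c) If $r,q,d_i,\alpha_j,\beta_k\in\mathbb F$ satisfy (2), there is an $\mathbb F$-valued function $\delta$, constant on classes and equal to $\beta_k$ on $\mathcal B_k$, such that*

$$\delta[c,x,0]+r\rho(I(c),x)\,\delta[c,x,1]=0\qquad\text{for all }c,x.\tag{3}$$

*For a listed system, $|\mathbf C|$ is logarithmic in the size of the system.*

### 4.3 Assembling the Graph

The LDAG $G$ has observed roots $\mathbf C,M$, a latent root $U$, and three further observed nodes.

| Node | Parents | Classes |
|---|---|---|
| $X$ | $I,U$ | One class for $U=0$, with parameter $q$. A singleton for each row $(I=i,U=1)$, with parameter $d_i$. |
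| $Z$ | $\mathbf C,M,X,U$ | As in Lemma 2. |
| $Y$ | $\mathbf C,M,Z,U$ | The level sets of $f$ below, with parameters $y_0,y_1$. |

Here $f=U$ when $M=1$, and $f=Z\cdot\mathbb 1[\mathbf C=c^*]$ when $M=0$.

**Lemma 3.** *The LDAG $G$ is regular, maximal and computable in polynomial time. For every subfield $\mathbb F\subseteq\mathbb R$, the query $P(Y\mid do(X))$ has a counterexample with parameters in $\mathbb F$ if and only if the ratio system has a proper solution in $\mathbb F$.*

The idea is that $y_0$ and $y_1$ can be read from the context $M=0$. If they coincide, the effect is trivial. Otherwise, in the context $M=1$, $Y$ is a proxy for $U$ with known error rates, as in effect restoration [11]. This fixes the table of $X$, and only the table of $Z$ can differ between the two models.

## 5 A Reduction with Two Parents per Node

With bounded in-degree there are only polynomially many parameters. Marginalizing latent variables can still produce exponentially long sums, and the proof of Theorem 2 uses these.

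### 5.1 Common Zeros of Independence Polynomials

For an undirected graph $\Gamma$ and a vertex set $A$, let

$$\Phi_A(\xi)=\sum_{A'\subseteq A\text{ independent}}\ \prod_{v\in A'}\xi_v .$$

**Lemma 4.** *Given $\Gamma$ and vertex sets $A_1,\dots,A_m$, it is ∃ℝ^Σ-hard to decide whether $\Phi_{A_1},\dots,\Phi_{A_m}$ have a common real zero.*

The proof combines two standard devices: expanding a formula into a weighted Boolean sum, in the manner of Valiant [19], and inclusion–exclusion with weight $-1$.

### 5.2 Selecting an Equation

Let $Q$ consist of the vertices of $\Gamma$, a *guard* for each pair $1\le e<e'\le m$, and one extra guard. Introduce observed roots $R,S_1,\dots,S_m$ and latent roots $B_v$ for $v\in Q$. Write $\sigma$ for an assignment to these observed roots and $b$ for one to the $B_v$.

For each $v\in Q$, let $\chi_v(\sigma,b)\in\{0,1\}$ be the conjunction of $R=0$ and the following literals:

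- for a vertex $v$: $S_e=0$ whenever $v\notin A_e$, and $B_w=0$ for every neighbor $w$;
- for the guard of $e<e'$: $S_e=1$ and $S_{e'}=1$;
- for the extra guard: $S_e=0$ for all $e$.

Define

$$\Psi(\sigma;\xi)=\sum_b\ \prod_{v:\,b_v=1}\xi_v\,\chi_v(\sigma,b).$$

There are three cases.

**(S1)** If $R=1$, only $b=0$ contributes, so $\Psi=1$.

**(S2)** If $R=0$ and $S_e$ is the only selector equal to 1, then $\Psi=\Phi_{A_e}$.

**(S3)** Otherwise $\chi_v=1$ for some guard $v$. No conjunction mentions $B_v$, so $\Psi$ has the factor $1+\xi_v$.

### 5.3 A Network of Noisy Gates

For literals $\ell,\ell'$ on two different nodes, let $\mathrm{AND}(\ell,\ell')$ be a new child $V$ of these nodes. Each incoming edge is labeled with the value that makes the other literal false. These labels are regular and maximal, and they say precisely that

$$P(V=1\mid pa(V))=s_V+t_V\,\ell\ell',\qquad s_V,\ s_V+t_V\in(0,1).$$

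Add an observed root $M$ and a latent root $U$. Add an observed node $X$ with parents $R,U$ and the label $R=0$ on $U\to X$. Put $F=\mathrm{AND}(M,U)$ and $H_0=\mathrm{AND}(X,F)$.

Number $Q$ as $1,\dots,|Q|$. For each $v$, write $\chi_v=\ell_1\wedge\dots\wedge\ell_k$, set $D_{v,0}=H_{v-1}$, and add

$$D_{v,j}=\mathrm{AND}(D_{v,j-1},\ell_j)\quad(1\le j\le k),$$

$$N_v=\mathrm{AND}(D_{v,k},B_v),\qquad N'_v=\mathrm{AND}(H_{v-1},\neg B_v),\qquad H_v=\mathrm{AND}(N_v,N'_v).$$

The last gate $Y=H_{|Q|}$ is observed, and all other gates are latent.

**Lemma 5.** *In this LDAG, $P(Y\mid do(X))$ is non-identifiable if and only if $\Phi_{A_1},\dots,\Phi_{A_m}$ have a common real zero.*

The strength of the influence of $H_0$ on $Y$ is proportional to $\Psi$. Non-identifiability requires this influence to be present when $X$ is confounded ($R=1$) and to cancel in every unconfounded context ($R=0$).

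## 6 Consequences and Examples

Theorem 1 and Fact 2 give an unconditional lower bound, and Theorem 3 limits enumeration over contexts.

**Corollary 1.** *Even with one latent variable, non-identifiability is not in ∃ℝ. It cannot be decided in time polynomial in $2^{|\mathbf V|}$ and the input length unless P = ∃ℝ.*

Non-identifiability is usually demonstrated by writing down two models with rational probabilities. Lemmas 1 and 3 with $\mathbb F=\mathbb Q$ show that this is not always possible. For example, start from the basic system

$$x_1=1,\qquad x_1+x_1=x_2,\qquad x_3x_3=x_2.$$

It has real solutions but no rational one. The resulting effect is non-identifiable, yet any two rational models that agree on $P(\mathbf W)$ agree on it. More generally, any integer polynomial equation becomes a basic system by naming intermediate results, which gives the following.

**Corollary 2.** *Hilbert's tenth problem over $\mathbb Q$ reduces to deciding whether a rational counterexample exists, even with one latent variable.*

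Recent preprints prove Hilbert's tenth problem over $\mathbb Q$ undecidable [2, 14]. Granting that result, the existence of a rational counterexample is undecidable, although the existence of a real one is decidable. Nothing else in this paper depends on those preprints.

## 7 Discussion and Conclusion

We have replaced the NP-hardness bound of [18] with matching upper and lower bounds in three settings. One latent variable already gives the full complexity of the general problem. Two parents per node already give the full complexity of bounded in-degree.

The results use the conventions of [18]: latent variables are binary, the distribution over all variables is positive, and identifiability must hold in every model. Counterexamples in Sec. 4 force $q=1/2$, so the reduction says nothing about identifiability outside a set of measure zero. Our reductions also use a growing number of observed variables, whereas the reduction in [18] observes only $X$ and $Y$. We leave open the exact complexity of that special case, and of the case of one latent variable with two children.

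## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. *STOC*, 2018.

[2] M. Bhargava and A. Burungale. A Diophantine definition of ℤ in ℚ. arXiv:2611.16130, 2026.

[3] M. Bläser, J. Dörfler, M. Liśkiewicz, and B. van der Zander. The existential theory of the reals with summation operators. *ISAAC*, 2024. arXiv:2405.04697.

[4] M. Bläser, J. Dörfler, M. Liśkiewicz, and B. van der Zander. Probabilistic and causal satisfiability: Constraining the model. arXiv:2504.19944, 2025.

[5] C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. *UAI*, 1996.

[6] Y. Chen and A. Darwiche. Constrained identifiability of causal effects. arXiv:2412.02869, 2024.

[7] Y. Chen and A. Darwiche. On the granularity of causal effect identifiability. arXiv:2510.16703, 2025.

[8] J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

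[9] J. Erickson, I. van der Hoog, and T. Miltzow. Smoothing the gap between NP and ∃ℝ. *FOCS*, 2020.

[10] Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. *AAAI*, 2006.

[11] M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2), 2014.

[12] T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397, 2021.

[13] E. Mokhtarian, F. Jamshidi, J. Etesami, and N. Kiyavash. Causal effect identification with context-specific independence relations of control variables. *AISTATS*, 2022.

[14] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.

[15] J. Pensar, H. Nyman, T. Koski, and J. Corander. Labeled directed acyclic graphs: A generalization of context-specific independence in directed graphical models. *Data Mining and Knowledge Discovery*, 29(2), 2015.

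[16] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[17] C. Stoltenberg, T. S. Richardson, J. M. Robins, and M. J. Stensrud. Causal identification that leverages context. arXiv:2612.44901, 2026.

[18] S. Tikka, A. Hyttinen, and J. Karvanen. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019. arXiv:2009.09768.

[19] L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.

[20] B. van der Zander, M. Bläser, and M. Liśkiewicz. The hardness of reasoning about probabilities and causality. *IJCAI*, 2023. arXiv:2305.09508.

## Supplementary Material: Proofs

### A. Proof of Lemma 1

*Construction.* Use three special indices $0,\bar0,o$, an index $v$ for each unknown $x_v$, and a bounded number of private indices for each input equation. All ratios are positive and satisfy

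$$q\lambda_i+(1-q)\mu_i=1.\tag{4}$$

First impose $\lambda_o\lambda_o=\lambda_o\mu_o$. By (4), this gives $\lambda_o=\mu_o=1$. We may therefore use the constant 1 and write equations with fewer factors.

Next impose $\lambda_0=\mu_{\bar0}$ and $\mu_0=\lambda_{\bar0}$. Subtracting (4) for $\bar0$ from (4) for $0$ gives $(2q-1)(\lambda_0-\mu_0)=0$. In a proper solution $\lambda_0\neq\mu_0$. Hence $q=1/2$, and $\lambda_i+\mu_i=2$ for every $i$.

For ratios $a,b,a',b'$, we express $a+b=a'+b'$ with fresh indices $h,s,t$ by

$$a=\lambda_h\lambda_s,\quad b=\lambda_h\mu_s,\quad a'=\lambda_h\lambda_t,\quad b'=\lambda_h\mu_t.\tag{5}$$

These equations imply $a+b=2\lambda_h=a'+b'$. Conversely, suppose $a,b,a',b'\in(0,2)$ and $a+b=a'+b'$. Then $\lambda_h=(a+b)/2$, $\lambda_s=a/\lambda_h$ and $\lambda_t=a'/\lambda_h$ lie in $(0,2)$ and satisfy (5).

Translate the input equations as follows.

- $x_u=1$ becomes $\lambda_u=\lambda_0$.
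- $x_u+x_v=x_w$ becomes $\lambda_u+\lambda_v=\lambda_w+1$.
- $x_ux_v=x_w$ becomes, with fresh indices $f,g,k,l$,

$$\lambda_f=\lambda_u\lambda_v,\qquad \lambda_k+1=\lambda_u+\lambda_v,$$
$$\lambda_g=\lambda_0\lambda_w,\qquad \lambda_l+1=\lambda_0+\lambda_w,\qquad \lambda_f+\lambda_l=\lambda_g+\lambda_k.$$

Given the first four of these five equations, the last is equivalent to $(\lambda_u-1)(\lambda_v-1)=(\lambda_0-1)(\lambda_w-1)$.

*Correctness.* A proper solution has $\lambda_0\ne1$, and $x_v=(\lambda_v-1)/(\lambda_0-1)$ solves the basic system in the same field.

Conversely, let $x$ be a solution in $\mathbb F$ and let $\varepsilon>0$ be rational. Put $\lambda_o=1$, $\lambda_0=1+\varepsilon$, $\lambda_{\bar0}=1-\varepsilon$ and $\lambda_v=1+\varepsilon x_v$. Define $\lambda_f,\lambda_g,\lambda_k,\lambda_l$ by their equations. For small $\varepsilon$, these finitely many numbers lie in $(0,2)$. Complete each instance of (5) as above, and set unused $\lambda_i$ to 1. Then $q=1/2$ and $d_i=\lambda_i/2$ form a proper solution in $\mathbb F$.

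Each input equation is replaced by a fixed template, and private indices are obtained by tagging its index. The translation therefore takes polynomial time on circuits as well as on lists. For lists, $n$ can be taken logarithmic in the input size. ∎

### B. Proof of Lemma 2

*Variables.* Let $I,J,K$ be $n$-bit registers. We choose a register $O$ and conditions $\varphi_1,\dots,\varphi_m$, each a list of patterns on $(I,X,J,K,O)$, such that $(i,x,j,k)\in\mathcal T$ exactly when some value of $O$ satisfies all conditions.

In the succinct case, let $j_e,j'_e,k_e$ be tagged copies of $e$. A polynomial-size circuit decides $\mathcal T$ by reading $e$ from $j$ and computing equation $e$. Let $O$ hold the gate values of this circuit, with one condition for each gate and one for acceptance. In the listed case, let $O$ be empty, $m=1$ and $\varphi_1=\mathcal T$.

Let $a_1,\dots,a_N$ be the bits of $(I,X,K,O)$. Add new variables $a'_1,\dots,a'_N$, and call $(a_s,a'_s)$ *pair $s$*. Add variables $T_1,\dots,T_L$, where $L=N+m$. The set $\mathbf C$ consists of $I,J,K,O,a'$ and $T$. In the listed case $|\mathbf C|=O(n)$.

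A row has *level* $\ell$ if $T=1^\ell0^{L-\ell}$. Other rows have no level.

*Links.* The following are all the links. In each case the two rows differ in exactly one coordinate.

**(L1)** Both rows have $M=1$.

**(L2)** Both have $M=0$, $U=1$, level $L$, and the same value of $K$.

**(L3)** For some $s\le N$, both have $M=U=0$ and level $s-1$, they differ within pair $s$, and all later pairs are $00$.

**(L4)** For some $s\le L$, both have $M=U=0$, their levels are $s-1$ and $s$, and *test $s$* holds. For $s\le N$, test $s$ says that pair $s$ is $00$ or $11$ and all later pairs are $00$. For $s>N$, it is $\varphi_{s-N}$.

These rules require polynomially many patterns. A row with $M=0$, $T_1=0$ and $T_2=1$ has no links, so the labels are regular.

*Structure of the classes.* The rows with $M=1$ form one class. The rows with $M=0$, $U=1$, level $L$ and $K=k$ form a class $\mathcal B_k$. Each of these classes is a subcube in which all neighboring rows are linked. All other rows with $M=0$ and $U=1$ are singleton classes, as are all rows with $M=0$ and no level.

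Let $\mathcal D$ be any remaining class, and let $h$ be its lowest level. We make three observations.

1. *The register $J$ and all pairs $s\le h$ are constant on $\mathcal D$.* Indeed, (L3) and (L4) never change $J$, and pair $s$ changes only at level $s-1$.

2. *Suppose a row of $\mathcal D$ has level $\ell$, and $h<s\le\ell$. If $s\le N$, its pair $s$ is $00$ or $11$. If $s>N$, it satisfies $\varphi_{s-N}$.* Take a path to this row from level $h$, and consider its last step from level $s-1$ to level $s$. Test $s$ holds there. The rest of the path stays at levels at least $s$, where the bits in question cannot change.

3. *A row of level $\ell$ with a nonzero pair $s>\ell+1$ has no links.* This is immediate from (L3) and (L4).

*Maximality.* Suppose two rows of $\mathcal D$ differ in one coordinate. By observation 1, it is a bit of $T$ or of a pair.

If it is $T_s$, the levels are $s-1$ and $s$, and $s>h$. Observation 2 for the upper row and observation 3 for the lower row show that test $s$ holds. So (L4) links the rows.

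If it belongs to pair $s$, let $\ell$ be the common level. Observation 1 gives $s>h$. One of the rows has pair $s$ equal to $01$ or $10$, so observation 2 gives $s>\ell$. By observation 3, $s=\ell+1$ and all later pairs are $00$. So (L3) links the rows.

*Property (a).* Let $c^*$ have $T=1^L$ and all other bits zero. Both rows $[c^*,x,1]$ lie in $\mathcal B_0$.

*Property (b).* Let $\mathcal A_j$ be the class of the row with $M=U=0$, $J=j$, level 0 and all pairs $00$. Given $(i,x,j,k)\in\mathcal T$, choose a value of $O$ that satisfies all conditions. This specifies a target value for each $a_s$. For $s=1,\dots,N$, set both bits of pair $s$ to the target by (L3), and move up one level by (L4). Then pass the remaining $m$ tests. We reach a row $[c,x,0]\in\mathcal A_j$ of level $L$ with $I=i$ and $K=k$. Its partner $[c,x,1]$ lies in $\mathcal B_k$.

*Property (c).* Put $\delta=\beta_k$ on $\mathcal B_k$. For a class with $M=U=0$, distinguish three cases.

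- It contains a row of level $L$, and $h\le N$. Put $\delta=\alpha_j$, where $j$ is its value of $J$. By observation 2, each of its rows of level $L$ satisfies all conditions and so describes a quadruple in $\mathcal T$. For these rows, (3) follows from (2).
- It contains a row of level $L$, and $h>N$. By observation 1, that row is unique. Choose $\delta$ on the class so that (3) holds there.
- It contains no row of level $L$. Put $\delta=0$.

Now (3) holds at level $L$. For every other $c$, the row $[c,x,1]$ is a singleton class, and we define its value by (3). This is possible because $r\rho>0$. All values lie in $\mathbb F$. ∎

### C. Proof of Lemma 3

*The labels.* The classes of $X$ arise from the label $U=0$ on each edge from $I$. These labels are regular and maximal.

For $Y$, link two neighboring rows exactly when $f$ agrees on them. The set $f^{-1}(1)$ is the union of the adjacent subcubes $\{M=1,U=1\}$ and $\{M=0,\mathbf C=c^*,Z=1\}$. The set $f^{-1}(0)$ is the union of $\{M=0,Z=0\}$, the subcubes $\{M=0,C_s\ne c^*_s\}$ that intersect it, and the adjacent subcube $\{M=1,U=0\}$. Both level sets are thus connected, so they are the classes, and the labels are maximal.

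The labels of $Y$ are regular because $f$ depends on every parent. Each is a union of pairwise intersections of restrictions of the listed subcubes, so it needs $O(|\mathbf C|^2)$ patterns.

*Basic identities.* Let $p=P(U=1)$ and $r=p/(1-p)$. Let $\theta[c,x,u]$ be the table of $Z$ for $M=0$. Every model satisfies

$$P(Y=1\mid M=0,c^*,Z=z)=y_z,\tag{6}$$

$$P(Y=1\mid M=1,c,x)=y_0+(y_1-y_0)P(U=1\mid c,x),\tag{7}$$

$$P(Z=1,x\mid M=0,c)=P(U=0,x\mid c)\big(\theta[c,x,0]+r\rho(I(c),x)\theta[c,x,1]\big),\tag{8}$$

$$P(Y=1\mid do(x))=y_0+(y_1-y_0)\Big(P(M=1)p+P(M=0)P(c^*)\big((1-p)\theta[c^*,x,0]+p\,\theta[c^*,x,1]\big)\Big).\tag{9}$$

Suppose $\theta$ is changed by a function $\delta$ that is constant on classes and satisfies (3), with all other parameters fixed. Let $\beta_0$ be the value of $\delta$ on $\mathcal B_0$. By (3) and Lemma 2(a), the effect (9) changes by

$$(y_1-y_0)\,P(M=0)\,P(c^*)\,p\,\beta_0\,\big(1-\rho(0,x)\big).\tag{10}$$

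*From a counterexample to a solution.* The two models agree on the observed roots, and by (6) on $y_0$ and $y_1$. Their effects differ, so $y_0\neq y_1$ by (9). Then (7) shows that they agree on $P(U\mid c,x)$. They also agree on the observed $P(x\mid c)$, hence on $P(U,X\mid c)$, and hence on $p$, $q$ and all $d_i$.

By (8), the difference $\delta$ of their tables $\theta$ satisfies (3). Let $\alpha_j$ and $\beta_k$ be its values on $\mathcal A_j$ and $\mathcal B_k$. By Lemma 2(b), these solve (2). Since (10) is nonzero for some $x$, we have $\beta_0\neq0$ and $d_0\ne q$. By Sec. 4.2, $(q,d)$ is a proper solution. It consists of model parameters, so it lies in $\mathbb F$.

*From a solution to a counterexample.* Use a proper solution as the table of $X$. Let all roots be uniform, so that $r=1$, and put $y_0=1/3$ and $y_1=2/3$. Choose a solution of (2) in $\mathbb F$ with $\beta_0=1$, and take $\delta$ from Lemma 2(c).

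In the first model, every row of $Z$ has probability $1/2$. In the second, add $\eta\delta$ to the rows with $M=0$, where $\eta>0$ is a rational number small enough to keep all entries in $(0,1)$.

Given $M=1$, the two models coincide. Given $M=0$, they agree on $P(\mathbf C,X,Z)$ by (3) and (8), and $Y$ depends only on $\mathbf C$ and $Z$. So the observed distributions agree. The effects differ because (10) is nonzero. ∎

### D. Proof of Lemma 4

*Step 1: equations.* Take an existential sentence with summation. Allow the constant $-1$, write $0$ as $1+(-1)$, and push negations to the atoms. Each atom then has the form $t=0$, $t\ne0$, $t\ge0$ or $t>0$.

Give every subformula $\psi$ a new unknown $z_\psi$. For the four kinds of atoms, require $z_\psi$ to equal $t$, $tw-1$, $t-w^2$ or $tw^2-1$, respectively, with $w$ fresh. Also require

$$z_{\psi\vee\psi'}=z_\psi z_{\psi'},\qquad z_{\psi\wedge\psi'}=z_\psi^2+z_{\psi'}^2,$$

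and set the unknown of the whole formula to zero. Then $z_\psi=0$ implies $\psi$, and the $w$'s can be chosen so that the converse holds too. We obtain an equisatisfiable system of equations $t=0$ of polynomial size.

*Step 2: weighted counting.* Fix one term $t$ and rename its summation variables apart. Give each node $g$ of its syntax tree a bit $b_g$, and give each summation node a further bit $y_g$ for its bound variable. Require $b_g=1$ at the root, and impose the following constraints.

- At a product, both children's bits equal $b_g$.
- At an addition, the children's bits sum to $b_g$ as integers.
- At a summation, the child's bit equals $b_g$, and $y_g\le b_g$.
- At a leaf that holds the bound variable of a node $g'$, $b_g\le y_{g'}$.

The bit of a leaf that holds an unknown or a constant has that unknown or constant as its weight. All other bits have weight 1. The weight of an assignment is the product of the weights of its true bits.

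Fix the variables bound above $g$. By induction on the tree, the total weight of the admissible assignments to the subtree at $g$ is 1 if $b_g=0$, and is the value of the subterm if $b_g=1$. Hence $t$ is the total weight of all admissible assignments. Each constraint involves at most three bits, so the constraints form a polynomial-size set of clauses. Add the clause $b\vee\neg b$ for every bit $b$.

*Step 3: a graph.* For each bit, create two adjacent vertices for its two literals. The positive literal has the weight of the bit, and the negative literal has weight 1. For each clause, create a vertex of weight $-1$ adjacent to exactly its literals.

Fix an independent set of literal vertices and sum over the clause vertices. A clause contributes the factor 1 if one of its literals is chosen, and $1-1=0$ otherwise. Only complete satisfying assignments survive. So the independence polynomial at these weights equals $t$.

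*Step 4: forcing the weights.* Take the disjoint union of these graphs over all equations, and let their vertex sets be the first sets $A_e$. Then make the following additions.

- If $v$ should have weight $-1$, add the set $\{v\}$. Its polynomial is $1+\xi_v$.
- If $v$ should have weight 1, add new vertices $u,u'$ that form a triangle with $v$. Add the sets $\{u\}$, $\{u'\}$ and $\{u,u',v\}$. Their polynomials all vanish exactly when $\xi_u=\xi_{u'}=-1$ and $\xi_v=1$.
- If $v$ and $v'$ should carry the same unknown, add a new common neighbor $u$ and the sets $\{u,v\}$ and $\{u,v'\}$. Their polynomials both vanish exactly when $\xi_v=\xi_{v'}=-1-\xi_u$.

No edge is added between old vertices. The resulting polynomials therefore have a common real zero exactly when the sentence is true. ∎

### E. Proof of Lemma 5

*The slope of the network.* Given $\sigma$ and $b$, the nodes $H_0,H_1,\dots$ form a Markov chain. The nodes $N_v$ and $N'_v$ are conditionally independent given $H_{v-1}$.

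If $b_v=0$, then $N_v$ has constant mean $s_{N_v}$. The probability of $H_v=1$ is then affine in $H_{v-1}$ with slope

$$g_v=t_{H_v}s_{N_v}t_{N'_v}.$$

If $b_v=1$, then $N'_v$ has constant mean, and the slope is $h_v\chi_v(\sigma,b)$, where

$$h_v=t_{H_v}s_{N'_v}t_{N_v}\prod_jt_{D_{v,j}}.$$

Slopes multiply along the chain. The roots $B_v$ are independent of $(\sigma,M,U,X,F)$, with or without an intervention on $X$. In both regimes, therefore,

$$P(Y=1\mid\sigma,M,X,F)=a(\sigma)+\kappa(\sigma)XF\tag{11}$$

for the same function $a$. With $\pi_v=P(B_v=1)$,

$$\kappa(\sigma)=t_{H_0}\sum_b\ \prod_{v:\,b_v=0}(1-\pi_v)g_v\prod_{v:\,b_v=1}\pi_vh_v\chi_v(\sigma,b).$$

When $R=1$, this equals $\kappa^*=t_{H_0}\prod_v(1-\pi_v)g_v$. If $\kappa^*\neq0$, then

$$\kappa(\sigma)=\kappa^*\,\Psi(\sigma;\xi),\qquad \xi_v=\frac{\pi_vh_v}{(1-\pi_v)g_v}.\tag{12}$$

Put $f_0=P(F=1\mid M=0)=s_F>0$ and $f_1=P(F=1\mid M=1)=s_F+t_FP(U=1)$. By (11),

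$$P(Y=1\mid do(x))=\sum_\sigma P(\sigma)\Big(a(\sigma)+x\,\kappa(\sigma)\big(P(M=0)f_0+P(M=1)f_1\big)\Big).\tag{13}$$

*From a counterexample to a common zero.* The observed distribution determines:

- $a(\sigma)$ for every $\sigma$, from the context $X=0$;
- $\kappa(\sigma)f_0$ for every $\sigma$, from the context $X=1$, $M=0$;
- $\kappa(\sigma)f_1$ for every $\sigma$ with $R=0$, from the context $X=M=1$, because $X$ is then independent of $U$.

By (13), the two models of a counterexample must disagree on $\kappa^*f_1$, while they agree on $\kappa^*f_0$. Thus $\kappa^*\ne0$ in both, and they disagree on $f_1/f_0$.

For $R=0$, they agree on both $\kappa(\sigma)f_0$ and $\kappa(\sigma)f_1$. This forces $\kappa(\sigma)=0$, since otherwise $f_1/f_0$ would agree. By (12) and (S2), the vector $\xi$ of either model gives a common zero of the $\Phi_{A_e}$.

*From a common zero to a counterexample.* Extend the zero $\xi$ by the value $-1$ on the guards. Let all roots other than $U$ be uniform, and put $s_V=1/2$ at every gate. Put

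$$t_{N_v}=\eta\,\xi_v,\qquad t_{N'_v}=\eta\,4^{-k},$$

where $k$ is the number of literals in $\chi_v$ and $\eta>0$ is small enough for positivity. Put $t_V=1/4$ at all other gates. Then $\kappa^*\ne0$ and $h_v/g_v=\xi_v$. By (12) and (S1)–(S3), $\kappa(\sigma)=\kappa^*$ for $R=1$ and $\kappa(\sigma)=0$ for $R=0$.

Let $P(U=1)$ be $1/2$ in one model and $1/3$ in the other. In each model put

$$P(X=1\mid R=0)=\tfrac12,\qquad P(X=1\mid R=1,U=u)=\frac1{8P(U=u)}\in(0,1).$$

Both models have $P(X=1\mid R=1)=1/4$ and $P(U=1\mid X=1,R=1)=1/2$. They therefore agree on $P(\sigma,M,X)$.

By (11), the conditional distribution of $Y$ involves $F$ only when $X=R=1$. In that context, $F$ has the same conditional distribution in both models. So the observed distributions agree. By (13), the values of $P(Y=1\mid do(X=1))$ differ by $P(R=1)P(M=1)\kappa^*t_F/6\neq0$. ∎

### F. Proofs of Theorems 1 and 3

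For the upper bounds, a real RAM guesses all table entries of two models. It checks that they lie in $(0,1)$ and that linked rows have equal entries. It then enumerates assignments to compare the observed distributions and the query values. The time is polynomial in $2^{|\mathbf V|}$ and the input length. By Fact 2, the problem is in succ-∃ℝ and its padded version is in ∃ℝ.

Fact 1 and Lemmas 1 and 3, with $\mathbb F=\mathbb R$, give succ-∃ℝ-hardness. The only latent node of $G$ is the root $U$, whose children are $X$, $Z$ and $Y$.

For a listed basic system of size $s$, the same construction has $O(\log s)$ nodes. Padding to length $2^{|\mathbf V|}$ then takes polynomial time, which gives ∃ℝ-hardness. ∎

### G. Proof of Theorem 2

The LDAG of Sec. 5.3 is regular and maximal, has in-degree two, and is computable in polynomial time. Lemmas 4 and 5 give hardness.

For membership, introduce unknowns $\theta_{V,z}$ and $\theta'_{V,z}$ for every node $V$ and row $z$. There are at most $2^{d+1}|\mathbf V|$ of them. Require that they lie in $(0,1)$ and are equal on linked rows. Subtraction is available through an additional unknown $w$ with $w+1=0$.

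Represent the values of the nodes by summation variables. The factor of $V$ at value $v$ is the term

$$\sum_{z}\mathbb 1[pa(V)=z]\,\big(v\,\theta_{V,z}+(1-v)(1-\theta_{V,z})\big).$$

Here the at most $2^d$ summands are written out, and each indicator is a product of parent values and their complements.

Multiply the factors and sum out the appropriate variables. This gives polynomial-size terms for $P(\mathbf w)$ and, omitting the factors of $\mathbf X$, for the interventional marginals $P_{\mathbf x}(\mathbf y,\mathbf z)$ and $P_{\mathbf x}(\mathbf z)$. Do the same for the primed model. By positivity, the two models form a counterexample exactly when

$$\sum_{\mathbf w}\big(P(\mathbf w)-P'(\mathbf w)\big)^2=0\quad\text{and}\quad\sum_{\mathbf x,\mathbf y,\mathbf z}\big(P_{\mathbf x}(\mathbf y,\mathbf z)P'_{\mathbf x}(\mathbf z)-P'_{\mathbf x}(\mathbf y,\mathbf z)P_{\mathbf x}(\mathbf z)\big)^2>0.$$

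Together with the constraints on the unknowns, this is a polynomial-size existential sentence with summation. ∎
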